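# On the Consistency of Least Squares over the Online Kernel Sparsification Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Gomez and Schmidhuber (2012) proved that the dictionary of online kernel sparsification grows sub-linearly, and inferred that the least squares regressor built on it is consistent. We show that this inference is false, and that the dictionary size at which it breaks down is logarithmic. For bounded kernels, the variance of the regressor vanishes if the dictionary has at most $c\log n$ atoms. Yet for one normalized kernel and one distribution, the dictionary has at most $(\log n)^{1+o(1)}$ atoms and the error outgrows every power of $n$, at every threshold. The failure also occurs with Gaussian inputs on the line. The Mehler kernel with eigenvalues $r^i$, for $r$ near one, gives $O(\log n)$ atoms and error at least $n$ at every fixed threshold. For each $\theta\ge1/2$, a sufficiently narrow Gaussian kernel diverges at threshold $n^{-\theta}$.

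## 1. Introduction

*Online kernel sparsification* (OKS; Engel et al., 2004) reads a stream of inputs and keeps those whose features lie at squared distance more than $\alpha$ from the span of the features already kept. The kept inputs, or *atoms*, form the dictionary. A regressor is obtained by least squares over their span, so the dictionary is its only regularization.

Sun et al. (2012) bounded the number of atoms through the expected Gram determinant. They showed that it is $o(n)$ for $n$ i.i.d. inputs, and $O(\log n)$ when the covariance eigenvalues decay exponentially. Their abstract and Remark 3 conclude that the regressor is consistent, on the grounds that its error is governed by the ratio of atoms to samples. Later work gives size bounds for arbitrary input orders and applies them to other learners (Li and Liao, 2023).

A fixed threshold can leave an approximation error, so the substance of the consistency claim concerns the noise. The distribution-free bounds that control the noise apply to *truncated* regressors (Györfi et al., 2002; Mourtada et al., 2021). Without truncation, least squares can be unstable over an unsuitable space (Györfi et al., 2002, Chapter 10; Cohen et al., 2013). OKS, however, chooses its space from the data and rejects nearly dependent features, which might be expected to prevent this. We therefore ask:

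> How small must the OKS dictionary be for its size to guarantee that least squares does not amplify the noise?

The answer comes in two steps:

1. For bounded kernels, the critical size is $(\log n)^{1+o(1)}$. The variance vanishes with at most $(1-\varepsilon)\log n/\log(1/\alpha)$ atoms (Theorem 1). With $(\log n)^{1+o(1)}$ atoms, the error can grow super-polynomially, almost surely (Theorem 2).

2. For the Mehler and Gaussian kernels under Gaussian inputs, we determine the density of the atoms near the largest input. We then find a function in their span that is small on the data and very large just beyond it. This gives a polynomial lower bound with an explicit exponent (Theorem 3).

Both lower bounds hold for every regression function, including zero. Sections 2 and 3 carry out the two steps, and Section 4 discusses the hypotheses and related results.

## 2. The Error of the Dictionary Regressor

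Let $K$ be a kernel with separable reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\phi$. Let $X_1,X_2,\ldots\sim P$ be i.i.d. with $\mathbb E K(X_1,X_1)<\infty$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator. Write $\mathcal D_n$ for the dictionary after $n$ inputs and $\mathcal F_n=\operatorname{span}\phi(\mathcal D_n)$. If the threshold depends on $n$, all $n$ inputs are processed with that one value.

The responses are $Y_i=f_0(X_i)+\xi_i$, where $f_0\in L^2(P)$ and the $\xi_i$ are standard normal, independent of each other and of the inputs. Define

$$\hat f_n=\operatorname*{argmin}_{f\in\mathcal F_n}\sum_{i\le n}(Y_i-f(X_i))^2,\qquad \mathcal E_n=\int(\hat f_n-f_0)^2\,dP .$$

The minimizer is unique because the Gram matrix of $\mathcal D_n$ is invertible. The *variance* is $V_n=\int\operatorname{Var}[\hat f_n(x)\mid X_{1:n}]\,dP(x)$. When $f_0=0$, it equals $\mathbb E[\mathcal E_n\mid X_{1:n}]$.

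### 2.1. A Formula for the Variance

With suprema over nonzero $f\in\mathcal F_n$, and $\sup\emptyset=0$, put

$$\ell_n(x)=\sup_f\frac{f(x)^2}{\sum_{i\le n}f(X_i)^2},\qquad \Lambda_n=\sup_f\frac{\int f^2\,dP}{\sum_{i\le n}f(X_i)^2}.$$

**Lemma 1** *We have $V_n=\int\ell_n\,dP$ and $\sum_{i\le n}\ell_n(X_i)=|\mathcal D_n|$. Moreover, $\mathbb P[\mathcal E_n<\delta^2\Lambda_n\mid X_{1:n}]\le\delta$ for all $\delta>0$.*

**Proof.** Choose a basis $f_1,f_2,\ldots$ of $\mathcal F_n$ that is orthonormal for $\sum_i f(X_i)g(X_i)$ and orthogonal in $L^2(P)$, with $\int f_1^2\,dP=\Lambda_n$. Then $\ell_n=\sum_j f_j^2$ and $\hat f_n=\sum_j g_jf_j$, where $g_j=\sum_iY_if_j(X_i)$. Given the inputs, the $g_j$ are independent normal variables of unit variance. The two identities follow.

Projecting $\hat f_n-f_0$ onto $f_1$ in $L^2(P)$ gives $\mathcal E_n\ge\Lambda_n(g_1-c)^2$, with $c$ determined by the inputs. The density of $g_1$ is below $1/2$, which gives the last claim. ∎

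### 2.2. An Upper Bound for Small Dictionaries

We adapt the leave-one-out argument for fixed spaces (Forster and Warmuth, 2002; Mourtada et al., 2021). It applies because deleting a rejected input leaves the dictionary unchanged, as in a stable compression scheme (Bousquet et al., 2020).

**Lemma 2** *Let $\ell=\ell_n(X_{n+1})$. For every integer $k\ge0$,*

$$\mathbb E\Big[\frac{\ell}{1+\ell}\Big]\le\frac{2\,\mathbb E|\mathcal D_{n+1}|}{n+1},\qquad \mathbb E\Big[\frac{\ell}{1+\ell}\,\mathbb I[|\mathcal D_n|\le k]\Big]\le\frac{2k+1}{n+1}.$$

**Proof.** Delete $X_i$ from $X_{1:n+1}$ and run OKS on the rest. Let $\mathcal D^{(i)}$ be the dictionary, and $\ell^{(i)}$ the value at $X_i$ of the resulting function $\ell_n$. Each pair $(|\mathcal D^{(i)}|,\ell^{(i)})$ has the law of $(|\mathcal D_n|,\ell)$.

If the full run rejects $X_i$, then $\mathcal D^{(i)}=\mathcal D_{n+1}$ and $\ell^{(i)}/(1+\ell^{(i)})=\ell_{n+1}(X_i)$. By Lemma 1, these terms sum to at most $|\mathcal D_{n+1}|$. Each accepted index contributes at most one. Averaging over $i$ gives the first bound.

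With the indicator, the rejected indices contribute at most $k$. If $X_i$ is the $j$-th atom, then $|\mathcal D^{(i)}|\ge j-1$, so at most $k+1$ accepted indices contribute. ∎

**Theorem 1** *If $K(x,x)\le1$ for all $x$ and $0<\alpha<1$, then*

$$\mathbb E\big[V_n\,\mathbb I[|\mathcal D_n|\le k]\big]\le\frac{(2k+1)(1+e\alpha^{-k})}{n+1}.$$

*In particular, if $\alpha$ and $\varepsilon>0$ are fixed and $|\mathcal D_n|\le(1-\varepsilon)\log n/\log(1/\alpha)$ with probability tending to one, then $V_n\to0$ in probability.*

**Proof.** Let $d=|\mathcal D_n|\ge1$. The Gram matrix of the dictionary has determinant above $\alpha^d$ and trace at most $d$. By the AM–GM inequality, its $d-1$ largest eigenvalues have product at most $e$. Its smallest eigenvalue is therefore at least $\alpha^d/e$. For $f\in\mathcal F_n$ and any $x$,

$$\sum_i f(X_i)^2\ge\sum_{y\in\mathcal D_n}f(y)^2\ge\frac{\alpha^d}{e}\|f\|_{\mathcal H}^2\ge\frac{\alpha^d}{e}f(x)^2 .$$

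Thus $\ell_n\le e\alpha^{-d}$. Now apply Lemmas 1 and 2. ∎

### 2.3. Divergence Just Above Logarithmic Size

The exponent of $\log n$ in Theorem 1 cannot be raised.

**Theorem 2** *There are a kernel with $K(x,x)=1$ on a countable set and a distribution $P$ with $\lambda_i\le\exp(-i^{1-o(1)})$ such that the following holds. For every $f_0\in L^2(P)$ and all positive thresholds $\alpha_n$ with $\sup_n\alpha_n<1$, almost surely*

$$|\mathcal D_n|\le(\log n)\,e^{O(\sqrt{\log\log n})}\qquad\text{and}\qquad\frac{\log\mathcal E_n}{\log n}\to\infty .$$

Large pivots can conceal an exponentially small singular value (Kahan, 1966). The construction produces this effect when the inputs arrive in i.i.d. order.

**Proof.** The inputs are unit vectors in $\ell^2$, and $K$ is their inner product. They form mutually orthogonal groups, indexed by $g\ge g_0$ with $g_0$ large. For group $g$, set

$$m=4^{\lceil\sqrt g\rceil},\quad q=m^{-1/2},\quad J=\Big\lceil\frac{2^{g+1}}{\log g}\Big\rceil,\quad p_j=e^{-2^g}g^{-2j},\quad t_j=\Big\lceil\frac{2g}{p_j}\Big\rceil .$$

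Take orthonormal vectors $e_{j,i}$, for $1\le j\le J$ and $1\le i\le m$. *Level* $j$ consists of $e_{j,1},\ldots,e_{j,m}$. Level $0$ is the single unit vector

$$z=c\sum_{j=1}^J\sum_{i=1}^m\sqrt{q^{j-1}/m}\;e_{j,i},\qquad 1-q\le c^2\le1 .$$

Each vector of level $j$ has probability $p_j$, so the group has mass at most $(m+1)e^{-2^g}$. The mass left over by all groups goes to one further orthogonal unit vector.

*Size and spectrum.* The groups up to $g$ contain $2^{g+O(\sqrt g)}$ vectors, and the later groups have total mass at most $e^{-2^g}$. This gives the eigenvalue bound. Group $g$ appears by time $\exp(2^{g-1})$ with probability at most $(m+1)\exp(-2^{g-1})$, which is summable. The Borel–Cantelli lemma then gives the size bound.

*Order of arrival.* Let $A_g$ be the following event: for every $0\le j<J$, by time $t_j$ all of level $j$ has appeared, and at most $m/\sqrt g$ vectors of level $j+1$ have appeared.

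Put $b=\lceil m/\sqrt g\rceil$. Any $b$ given vectors of level $j+1$ all appear by $t_j$ with probability at most $(t_jp_{j+1})^b\le(3/g)^b$. Hence

$$\mathbb P[A_g^c]\le J\big(me^{-2g}+(3e/\sqrt g)^b\big).$$

This is summable, so almost surely $A_g$ holds for all large $g$. Fix such a group.

*Acceptance.* We claim that each of its vectors that appears by time $t_{J-1}$ is accepted on first appearance. It suffices to bound the squared distance to the span of all earlier inputs.

For $z$, this squared distance is at least $c^2(1-g^{-1/2})$. For $e_{j,i}$, let $z'$ be the projection of $z$ onto the span of the basis vectors not previously seen. The squared distance is then at least $1-\langle z,e_{j,i}\rangle^2/\|z'\|^2$. If $j<J$, at least half of level $j+1$ is unseen, so this is at least $1-2/(qm)=1-2q$. If $j=J$, at least half of level $J$ is unseen, so it is at least $1-2/m$. All three bounds tend to one as $g\to\infty$, which proves the claim for large $g$.

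*Error.* Given a large $n$, choose $g$ with $2^{g+1}\le\log n<2^{g+2}$, and $j$ with $t_j\le n<t_{j+1}$. Since $\log t_J\ge5\cdot2^g$, we have $j\le J-2$. Since $e^{2^g}\le\sqrt n$, we have $j\ge(1-o(1))\log n/(4\log g)$.

Let $z'$ be the projection of $z$ onto the span of the basis vectors unseen at time $n$. By the claim, $f=\langle z',\cdot\rangle$ belongs to $\mathcal F_n$. It vanishes at every input seen except $z$, where $f(z)=\|z'\|^2\le q^j$. At least half of level $j+2$ is unseen and $np_j\ge1$, so

$$\int f^2\,dP\ge\frac{p_{j+2}\,q^{j+1}}4\ge\frac{q^{j+1}}{4ng^4},\qquad\text{whence}\qquad\Lambda_n\ge\frac{q^{1-j}}{4n^2g^4}.$$

As $\log(1/q)\ge\sqrt g\log2$, it follows that $\log\Lambda_n/\log n\to\infty$. Lemma 1 with $\delta=n^{-2}$ and the Borel–Cantelli lemma give $\mathcal E_n\ge n^{-4}\Lambda_n$ for all large $n$. ∎

## 3. Analyzing Gaussian Inputs

Let $P=N(0,s^2)$ and $K_0(x,y)=e^{-(x-y)^2/2}$. We treat the Gaussian and Mehler kernels together by taking

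$$K(x,y)=W(x)W(y)K_0(x,y),\qquad W(x)=e^{\theta_1x^2/(4s^2)},\qquad0\le\theta_1<1 .$$

The threshold is $\alpha n^{-\theta_2}$ with $\theta_2\ge0$, and we write $\theta=\theta_1+\theta_2$. Define

$$\kappa=\frac{48}{\pi^2}\max_{w>0}\int_0^w(\log2-v\tanh v)\,dv .$$

At $w=0.94$, bounding $\tanh$ from above by its Taylor polynomial of degree nine shows that the integral exceeds $0.4136$. Hence $\kappa>2.01$.

**Theorem 3** *For every $\varepsilon>0$ there is an $s_0$ with the following property. If $s\ge s_0$, $\alpha>0$ and $\varepsilon\le\theta\le1/\varepsilon$, then for every $f_0\in L^2(P)$, with probability tending to one,*

$$|\mathcal D_n|=O(\log n)\qquad\text{and}\qquad\mathcal E_n\ge n^{\kappa\theta-1-\varepsilon}.$$

The proof occupies the next three subsections.

### 3.1. The Residual of the Gaussian Kernel

Let $\mathcal H_0$ be the RKHS of $K_0$. Its elements are entire and satisfy $|f(x+iy)|\le\|f\|e^{y^2}$. For a finite set $D$, the distance from $K_0(x,\cdot)$ to the span of the features of $D$ is

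$$Q_D(x)=\max\{|f(x)|:\ \|f\|_{\mathcal H_0}\le1,\ f|_D=0\}.$$

OKS accepts $x$ exactly when $Q_D(x)>\tau(x)$, where $\tau(x)=\sqrt\alpha\,n^{-\theta_2/2}/W(x)$.

Put $\gamma(u)=\log^+(1/|1-e^{-u}|)$. This function decreases on $(0,\infty)$, and its integral there is $\pi^2/6$.

**Lemma 3** *For $0<h\le1$ we have*

*a) $Q_{D\cup\{y\}}(x)\le|x-y|\,Q_D(x)$ for $y\notin D$;*

*b) $\log Q_D(x)\le\pi^2/(12h^2)-\sum_{y\in D}\gamma(h(x-y))$;*

*c) $\log Q_D(0)\ge-\pi^2/(12h^2)$ if $D\subset\{-h,-2h,\ldots\}$;*

*d) the Gram matrix of any finite subset of $h\mathbb Z$ has all eigenvalues at least $e^{-\pi^2/(2h^2)}$.*

**Proof.** a) Translate so that $y=0$. The functions $e^{-x^2/2}x^j/\sqrt{j!}$ form an orthonormal basis of $\mathcal H_0$. Division by $x$ is therefore a contraction on the functions vanishing at $0$.

b) Let $f$ attain $Q_D(x)$, and apply Jensen's inequality for analytic functions to $f(x+h^{-1}\log(1-\zeta))$ on the unit disc. This function vanishes at each point $1-e^{-h(x-y)}$, $y\in D$, that lies in the disc. Its log-modulus is at most $h^{-2}(\arg(1-\zeta))^2$, whose mean over the unit circle is $\pi^2/(12h^2)$.

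c) Vandermonde's formula gives $\det\big(e^{-h^2(i-j)^2/2}\big)_{0\le i,j\le d}=\prod_{j=1}^d(1-e^{-jh^2})^{d+1-j}$. For $D=\{-h,\ldots,-dh\}$, the ratio of consecutive determinants yields $-\log Q_D(0)^2=\sum_{j\le d}\gamma(jh^2)\le\pi^2/(6h^2)$. Removing points only increases $Q_D$.

d) By Poisson summation, the Toeplitz symbol is $\sqrt{2\pi}\,h^{-1}\sum_{j\in\mathbb Z}e^{-(\omega+2\pi j)^2/(2h^2)}$ for $|\omega|\le\pi$. Keep the term $j=0$. ∎

The next lemma is a form of the classical comparison theorem for Descartes systems (Smith, 1978; Borwein and Erdélyi, 1995, Chapter 3). We include a proof of the version we need.

**Lemma 4** *a) Let $a_0>\cdots>a_d$ and $b_0>\cdots>b_d$, with $a_j\ge b_j$. Suppose that nonzero $f\in\operatorname{span}\{e^{a_jx}\}$ and $g\in\operatorname{span}\{e^{b_jx}\}$ vanish at the same $d$ distinct real points. Then $|f/g|$ extends to a positive nondecreasing function on $\mathbb R$.*

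*b) If $z>y_1>\cdots>y_d$ and $x_1>\cdots>x_d$, with $x_j\le y_j$, then $Q_{\{x_j\}}(z)\ge Q_{\{y_j\}}(z)$.*

**Proof.** a) By Descartes' rule, an exponential sum has at most as many real zeros, counted with multiplicity, as its coefficients have sign changes. So $f$ and $g$ have only the given zeros, these are simple, and the coefficients alternate in sign. Make both leading coefficients positive. Then $f/g$ extends to a positive continuous function.

By raising the exponents one at a time, starting from the largest, we may assume that they differ only at one index $r$. Take $x_0$ with $g(x_0)\ne0$, and set $c=f(x_0)/g(x_0)$. The nonzero sum $f-cg$ has at most $d+2$ terms and at least $d+1$ zeros. Hence it has no further zeros, even with multiplicity, and its coefficients alternate. Its coefficient of $e^{a_rx}$ has sign $(-1)^r$, so its leading coefficient is positive. Thus $f/g-c$ vanishes only at $x_0$ and is positive to the right of $x_0$.

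b) Realize $K_0$ by the features $\psi_x(t)=(2/\pi)^{1/4}e^{-(t-x)^2}$ in $L^2(\mathbb R)$. Let $g$ be the residual of $\psi_z$ after projection onto the span of the $\psi_{x_j}$. It changes sign $d$ times, since otherwise some combination of the $\psi_{x_j}$ would have the same signs as $g$, contradicting orthogonality.

Choose $f=\psi_z-\sum_jc_j\psi_{y_j}$ vanishing at those $d$ points. By a), $|f/g|$ is nondecreasing, and it tends to one at $+\infty$. Hence $Q_{\{y_j\}}(z)\le\|f\|_2\le\|g\|_2$. ∎

### 3.2. The Dictionary Near the Largest Input

Let $R=s\sqrt{2\log n}$ and $\mathcal X=\{R,R-1,R-2,\ldots\}\cap[R/2,R]$. Put $t(x)=\lfloor e^{x^2/(2s^2)}\rfloor$, so that $t(R)=n$. Call $X_{1:n}$ *typical* if, for every $x\in\mathcal X$:

- **(T1)** $|X_i|\le x+1$ for all $i\le t(x)$;
- **(T2)** each subinterval of $[0,x-1]$ of length $(\log n)^{-5}$ contains some $X_i$ with $i\le t(x)$;
- **(T3)** at most $ne^{-x^2/(2s^2)}\log n$ of the $n$ inputs exceed $x$.

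For fixed $s$, these conditions fail at a given $x$ with probability at most $e^{-x/s^2}$, $(\log n)^{O(1)}\exp(-c_se^{x/s^2}(\log n)^{-5})$ and $1/\log n$, respectively, where $c_s>0$. Since $|\mathcal X|=O(\sqrt{\log n})$, the sample is typical with probability tending to one.

The rest of the argument is deterministic. Call a sequence of parameters, sample sizes and typical samples *admissible* if

$$s\to\infty,\qquad\max\{s,|\log\alpha|\}\le\log\log n,$$

and $\theta$ has a finite positive limit. We rescale by setting

$$N=h^{-2}=\frac{6\theta}{\pi^2}\log n,\qquad\nu_n=\frac1N\sum_{x\in\mathcal D_n}\delta_{h(x-R)} .$$

Along an admissible sequence $hR\to\infty$, and therefore

$$N^{-1}\log\tau(R+u/h)\to-\pi^2/12\quad\text{locally uniformly in }u.\tag{1}$$

**Lemma 5** *Along an admissible sequence, $\nu_n$ converges vaguely to Lebesgue measure on $(-\infty,0]$.*

**Proof.** *Step 1: the atoms do not cluster.* By (T1), every input has $\tau(X_i)\ge\tau(R+1)$. Lemma 3 b) then gives, for each atom $x$,

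$$\sum_{y\text{ accepted before }x}\gamma(h(x-y))\le(\pi^2/6+o(1))N.\tag{2}$$

Let $I$ be an interval of length $l\le1/4$. Apply (2) to the last accepted atom whose rescaled position lies in $I$. Since $\gamma\ge\log(1/(2l))$ on $[-l,l]$,

$$\nu_n(I)\le\frac2{\log(1/(2l))}+\frac1N.\tag{3}$$

In particular, unit intervals have mass at most $12$. Every subsequence thus has a vague limit point $\nu$, which is supported on $(-\infty,0]$ and has a uniformly continuous distribution function. It remains to identify $\nu$.

*Step 2: few atoms arrive late.* Let $x\in\mathcal X$ and $D=\mathcal D_{t(x)}$, and let $J\subset[0,x-1]$ be a closed interval of length $1/2$. We claim that

$$\max_JQ_D\le3\max_J\tau.\tag{4}$$

Take $f$ with $\|f\|\le1$ and $f|_D=0$. Then $|f(X_i)|\le\tau(X_i)$ for $i\le t(x)$. Let $p$ be the Taylor polynomial of $f$ of degree $d=\lceil\log^2n\rceil$ at the center of $J$. Cauchy's estimates on a disc of radius one give $|f-p|\le4^{-d}$ on $J$, which is negligible compared with $\tau$. Markov's polynomial inequality gives $\max_J|p'|\le4d^2\max_J|p|$. By (T2), the maximum of $|p|$ over $J$ is therefore at most $1+o(1)$ times its maximum over those $X_i\in J$ with $i\le t(x)$. This proves (4).

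If $j+1$ atoms are added in $J$ after time $t(x)$, Lemma 3 a) and (4) imply $\min_J\tau\le3\cdot2^{-j}\max_J\tau$. On $J$, the function $\tau$ varies by a factor of at most $e^{R/(4s^2)}$. So there are at most $3+R/s^2=o(\sqrt N)$ such atoms.

*Step 3: an upper bound on the density.* We show that

$$\int_{(-\infty,u)}\gamma(u-v)\,d\nu(v)\le\pi^2/6\qquad(u<0).\tag{5}$$

First let $u\in\operatorname{supp}\nu$, and choose atoms $x_n$ with $h(x_n-R)\to u$. Let $x$ be the largest point of $\mathcal X$ with $x+1<x_n$. By (T1), $x_n$ arrives after time $t(x)$.

A fixed compact interval in $(-\infty,u)$ corresponds, before rescaling, to $O(\sqrt N)$ intervals $J$ as in Step 2. All but $o(N)$ of its atoms thus precede $x_n$. Pass to the limit in (2), and then enlarge the compact interval, to obtain (5).

If $u\notin\operatorname{supp}\nu$, the integral is either zero or bounded by its value at the nearest support point on the left.

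*Step 4: a lower bound on the density.* Let $T$ be large and $\eta=10^5/T^2\le1/2$. We claim that no $u\le0$ satisfies

$$\nu((u-y,u])\le(1-\eta)y\qquad\text{for all }y\in[0,2T].\tag{6}$$

Suppose that some $u$ does. Let $x$ be the largest point of $\mathcal X$ with $x+1\le R+u/h$. Put $D=\mathcal D_{t(x)}$ and $z=R+(u+\delta)/h$, with $\delta>0$ small and fixed. We derive contradictory bounds on $Q_D(z)$.

Let $f$ attain $Q_D(z)$. The function $\zeta\mapsto N^{-1}\log|f(x-1+\zeta/h)|$ is subharmonic and at most $4$ on $|\zeta|\le2$. By (1) and (4), it is at most $-\pi^2/12+o(1)$ on $[-1,0]$. The point $z$ corresponds to $\zeta=\delta+o(1)$. In the slit disc, the harmonic measure of $[-1,0]$ seen from $\delta$ tends to one as $\delta\to0$. For small enough $\delta$, the maximum principle therefore gives

$$\limsup N^{-1}\log Q_D(z)<-(1-\eta)\pi^2/12.\tag{7}$$

For the opposite bound, let $h_1=h/(1-\eta)$, $b=h_1/100$, and

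$$L=\{jh_1:j\ge1\}\cup\{jb:j\ge1,\ jb\ge T/h\}.$$

By (T1), $D$ lies to the left of $z-\delta/h$. Consider the number of its points within distance $y/h$ of $z$.

- For $y\le2T$ and large $n$, this number is at most $\lfloor(1-\eta)yN\rfloor$. This follows from (6), because $\nu_n\to\nu$ uniformly over subintervals of a bounded interval and the shift by $\delta$ absorbs the error.
- For $y\ge2T$, it is at most $24yN$, by Step 1.

In both cases, $L\cap(0,y/h]$ has at least as many points. Let $L'$ consist of the $|D|$ smallest points of $L$. Lemma 4 b) and translation invariance give $Q_D(z)\ge Q_{-L'}(0)$.

Apply Lemma 3 c), after rescaling, to the kernel $K_0^{1-\eta}$. Its RKHS contains a unit vector $f_1$ that vanishes on $(-L')\cap h_1\mathbb Z$ and has $f_1(0)\ge e^{-(1-\eta)\pi^2N/12}$. By the product theorem for kernels (Aronszajn, 1950), $f_2(y)=f_1(y)e^{-\eta y^2/2}$ has norm at most one in $\mathcal H_0$.

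At the remaining points of $-L'$ we have $|f_2|\le e^{-\eta T^2N/2}$. Also $|L'|=O(NhR)=e^{o(N)}$ by Step 1. By Lemma 3 d), the minimum-norm interpolant $f_3$ of $f_2$ on $-L'\subset b\mathbb Z$ satisfies

$$\|f_3\|\le\sqrt{|L'|}\,\exp\Big(\frac{\pi^2}{4b^2}-\frac{\eta T^2N}2\Big)\le e^{-2N}.$$

Using $f_2-f_3$ as a test function gives $\liminf N^{-1}\log Q_D(z)\ge-(1-\eta)\pi^2/12$. This contradicts (7).

*Step 5: the two bounds determine $\nu$.* For $u\le0$, put

$$M(u)=-u-\nu((u,0]),\qquad\bar M(u)=\frac6{\pi^2}\int_0^\infty\gamma(y)M(u-y)\,dy .$$

By Step 1, $M$ is uniformly continuous and $M-\bar M$ is bounded. By (5) and Fubini's theorem, $\bar M$ is nonincreasing. It thus has a limit $M_*\in(-\infty,\infty]$ at $-\infty$, and $\bar M\le M_*$.

Step 4 says that no $u\le0$ minimizes $M(v)+\eta v$ over $v\in[u-2T,u]$. The minimum over $[u-3T,u]$ is therefore attained in $[u-3T,u-T]$, so

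$$M(u)\ge\min_{[u-3T,\,u-T]}M-3\eta T .$$

Since $\eta T\to0$ as $T\to\infty$, we obtain

$$M(u)\ge\liminf_{v\to-\infty}M(v)\qquad(u\le0).\tag{8}$$

Hence $M_*$ is finite and $M$ is bounded.

We now use the Wiener–Pitt theorem (Rudin, 1991, Theorem 9.7). It states that a bounded, uniformly continuous function on $\mathbb R$ tends to $M_*$ at $\pm\infty$ if its convolution with a probability density does, provided that the Fourier transform of the density has no zeros. Extend $M$ continuously so that it equals $M_*$ on $[1,\infty)$. The transform $\int_0^\infty\gamma(y)e^{-i\omega y}dy=\sum_{j\ge1}1/(j(j+i\omega))$ has positive real part, so $M(v)\to M_*$ as $v\to-\infty$.

By (8), $M\ge M_*$ on $(-\infty,0]$. But $\bar M(0)\le M_*$ and $\gamma>0$ on $(0,\infty)$, so $M$ is constant on $(-\infty,0]$. Thus $\nu$ is Lebesgue measure there. ∎

### 3.3. Bounding the Growth Beyond the Data

A combination of equally spaced Gaussians is a Gaussian times a polynomial in $e^{-hx}$. Platte and Driscoll (2005) used this fact to study the Runge phenomenon through potential theory. We place the zeros of the polynomial according to an equilibrium measure in an external field (see Saff and Totik, 1997).

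**Lemma 6** *For every $\varepsilon'>0$ there are constants $c$ and $u_*>0$, and a finite measure $\mu$ with a density and compact support in $[1,\infty)$, such that*

$$\Psi(u)=\int\log|1-e^{-u}/\sigma|\,d\mu(\sigma)-u^2/2-c$$

*satisfies $\Psi\le\varepsilon'$ on $(-\infty,0]$ and $\Psi(u_*)\ge\pi^2\kappa/12$.*

**Proof.** For $t\in\mathbb C\setminus[1,\infty)$, let $b=\sqrt{1-t}$ with $\operatorname{Re}b>0$, and put

$$S(t)=\frac{2\,(b\log(1+b)-\log2)}{bt}.$$

The singularity at $0$ is removable. Moreover, $S$ is $O(|t-1|^{-1/2})$ near $1$ and $O(\log|t|/|t|)$ at infinity. At $t=\sec^2\psi$ with $0<\psi<\pi/2$, its boundary value from above is

$$t^{-1}\big(\log t-2i(\psi+\log2\cdot\cot\psi)\big).$$

Cauchy's formula therefore gives $S(t)=\int(t-\sigma)^{-1}d\mu_\infty(\sigma)$. Here $\mu_\infty$ has density $\rho(y)=\frac2\pi(\psi+\log2\cdot\cot\psi)$ in the variable $y=\log\sigma=\log\sec^2\psi$. Note that $\rho>0$ and $\rho(y)\to1$ as $y\to\infty$.

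Let $H(t)=\int\log|1-t/\sigma|\,d\mu_\infty(\sigma)$, which is the real part of a primitive of $S$. Put $c=H(1)$ and $\Psi_\infty(u)=H(e^{-u})-u^2/2-c$. The real part of the boundary value shows that $\Psi_\infty=0$ on $(-\infty,0]$. For $u=2\log\cosh w$ we have $b=\tanh w$, and differentiation gives

$$\frac{d\Psi_\infty}{dw}=4(\log2-w\tanh w).$$

Thus $\Psi_\infty(u_*)=\pi^2\kappa/12$ for some $u_*>0$.

It remains to truncate $\mu_\infty$. Let $\chi(y)$ be $0$ for $y\le T$, $1$ for $y\ge2T$, and linear in between. Take $d\mu=(1-\chi(\log\sigma))\,d\mu_\infty$. Then

$$\Psi_\infty(-x)-\Psi(-x)=\int_T^\infty\chi(y)\rho(y)\big[(x-y)_+-\gamma(|x-y|)\big]\,dy .$$

At $x=-u_*$ the right side is negative, so $\Psi(u_*)\ge\Psi_\infty(u_*)$.

For large $T$, we have $1/2\le\rho\le2$ on $[T,\infty)$. Put $a=\chi(x)$. Since $\chi$ is $1/T$-Lipschitz, the right side is at least

$$\frac12\int_0^\infty\Big(a-\frac vT\Big)_+v\,dv-4\int_0^\infty\Big(a+\frac vT\Big)\gamma(v)\,dv\ \ge\ \frac{a^3T^2}{12}-7a-O(1/T).$$

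This is at least $-O(1/T)$, uniformly in $a\ge0$. Hence $\Psi\le O(1/T)$ on $(-\infty,0]$, and we take $T$ large. ∎

**Proof of Theorem 3.** The derivation of (3) also applies when the parameters are fixed and $n\to\infty$. With (T1), it gives $|\mathcal D_n|\le12N(2h(R+1)+1)=O(\log n)$ on typical samples.

For the error, we first prove that along every admissible sequence

$$\Lambda_n\ge n^{\kappa\theta-1-o(1)}.\tag{9}$$

Fix $\varepsilon'>0$ and take $\mu,c,u_*$ from Lemma 6. Let $d=\lfloor N\mu(\mathbb R)\rfloor$, and for $1\le j\le d$ let $\sigma_j$ be the smallest point with $\mu([1,\sigma_j])=j/N$. For $\delta\in(0,1]$, define

$$G(x)=e^{-N(u+\delta)^2/2-cN}\prod_{j=1}^d(1-e^{-u}/\sigma_j),\qquad u=h(x-R).$$

For $u\le0$, the product has modulus at most $e^{d|u|}$. So there is a constant $B$, independent of $\delta$, such that $G^2\le1/n$ whenever $u\le-B$.

The measures $N^{-1}\sum_j\delta_{\sigma_j}$ converge weakly to $\mu$ on a common compact set. If $u_n\to u$, upper semicontinuity of the logarithmic kernel gives

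$$\limsup N^{-1}\log|G(R+u_n/h)|\le\Psi(u)-\delta u-\delta^2/2 .$$

For $u>0$ the kernel is continuous on that compact set, so the limit exists and equality holds. Choosing $\delta$ small, we obtain for large $n$

$$|G|\le e^{2\varepsilon'N}\ \text{ on }[R-B/h,\,R+1],\qquad|G|\ge e^{(\pi^2\kappa/12-\varepsilon')N}\ \text{ on }Z,$$

where $Z=[R+u_*/h,\ R+u_*/h+1]$. By (T3) and $hR\to\infty$, only $n^{o(1)}$ inputs exceed $R-B/h$. Therefore $\sum_iG(X_i)^2\le e^{(4\varepsilon'+o(1))N}$.

We now transfer $G$ to the dictionary. It equals $e^{-x^2/2}$ times an exponential sum with exponents $R-\delta/h-jh$, $0\le j\le d$, and it has $d$ distinct real zeros. Let $x_0>x_1>\cdots$ be the atoms. By Lemma 5, for large $n$ we have $x_j\ge R-\delta/h-jh$ for all $j\le d$.

Choose a nonzero $F\in\operatorname{span}\{K_0(x_j,\cdot):0\le j\le d\}$ that vanishes at the zeros of $G$, and let $f=WF\in\mathcal F_n$. By Lemma 4 a), $|F/G|$ is nondecreasing. For $z\in Z$ we have $|X_i|\le z$, and so $W(X_i)\le W(z)$. Consequently,

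$$\frac{f(z)^2}{\sum_if(X_i)^2}\ge\frac{G(z)^2}{\sum_iG(X_i)^2}\ge e^{(\pi^2\kappa/6-6\varepsilon'-o(1))N}\qquad(z\in Z).$$

Integrate over $Z$, using $P(Z)=n^{-1-o(1)}$ and $\pi^2N/6=\theta\log n$. Since $\varepsilon'$ is arbitrary, (9) follows.

Finally, suppose that for arbitrarily large $s$ there are parameters as in the theorem for which $\mathbb P[\Lambda_n<n^{\kappa\theta-1-\varepsilon/2}]$ does not tend to zero. For each of them, this event contains a typical sample for arbitrarily large $n$. Choosing $n$ large enough and passing to a subsequence yields an admissible sequence that violates (9).

Hence $\Lambda_n\ge n^{\kappa\theta-1-\varepsilon/2}$ with probability tending to one, for all $s$ beyond some $s_0$. Lemma 1 with $\delta=n^{-\varepsilon/4}$ completes the proof. ∎

**Corollary 1** *Let $P=N(0,1)$, and let $K$ be the Mehler kernel $\sum_{i\ge0}r^i\mathrm{He}_i(x)\mathrm{He}_i(y)/i!$, whose covariance eigenvalues are $1,r,r^2,\ldots$. There is an $r_0<1$ such that, for every $r\in[r_0,1)$ and every fixed $\alpha>0$, with probability tending to one, $|\mathcal D_n|=O(\log n)$ and $\mathcal E_n\ge n$.*

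**Proof.** Mehler's formula reads

$$K(x,y)=\frac1{\sqrt{1-r^2}}\exp\Big(\frac{r(x^2+y^2)}{2(1+r)}-\frac{r(x-y)^2}{2(1-r^2)}\Big).$$

Rescale the inputs by $s=\sqrt{r/(1-r^2)}$ and absorb the prefactor into $\alpha$. This is the setting of Theorem 3 with $\theta_1=2r/(1+r)$ and $\theta_2=0$. As $r\to1$, we have $s\to\infty$ and $\theta\to1$. Take $\varepsilon=0.005$ and use $\kappa>2.01$. ∎

**Remark 1** *Taking $\theta_1=0$ gives the ordinary Gaussian kernel. For each $\theta\ge1/2$, the error at threshold $n^{-\theta}$ diverges polynomially once the bandwidth is a small enough fixed fraction of the standard deviation of the inputs. At threshold $1/n$, the error exceeds $n$ for small enough bandwidth.*

## 4. Discussion

A sub-linear dictionary does not make the least squares regressor consistent. For bounded kernels, a guarantee based on size alone holds up to a small multiple of $\log n$ and fails at $(\log n)^{1+o(1)}$. We close with the role of the hypotheses, the relation to other results on least squares, and the remaining gaps.

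### 4.1. On the Hypotheses

Both examples satisfy the assumptions of Sun et al. (2012), namely a finite second moment and almost sure $\ell^1$ convergence of the empirical spectrum. The latter follows from the former: apply the strong law of large numbers in the separable Banach space of trace-class operators, and then the eigenvalue inequality of Bhatia and Elsner (1994). The example of Theorem 2 also meets the stronger conditions in Section 4.1 of Sun et al., a bounded kernel and $\sum_i\lambda_i^{1/2}<\infty$. Their bounds on the dictionary size are not affected.

Theorem 3 requires $\theta>0$ for a reason. With the ordinary Gaussian kernel on $\mathbb R^d$ and a fixed threshold, the atoms are uniformly separated. Their Gram matrices then have uniformly bounded inverses (Wendland, 2005, Chapter 12). So $\ell_n$ is bounded, and Lemma 2 gives $\mathbb EV_n=O(\mathbb E|\mathcal D_{n+1}|/n)$.

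### 4.2. Comparison with Other Results on Least Squares

The inconsistency of kernel interpolation (Rakhlin and Zhai, 2019; Beaglehole et al., 2023) concerns regressors with $n$ centers. Distribution-free lower bounds for linear regression (Shamir, 2015) let the distribution depend on $n$. In our examples, the kernel and the distribution are fixed, there are only about $\log n$ centers, and the failure has probability tending to one.

The error is concentrated on rare inputs, and truncation removes it. Suppose that $f_0=0$ and that $\hat f_n$ is clipped to $[-1,1]$. By Lemma 2, the expected error is then at most $\mathbb E\min\{1,\ell_n(X_{n+1})\}\le4\,\mathbb E|\mathcal D_{n+1}|/(n+1)$. In this case, the rate anticipated by Sun et al. is correct for the clipped regressor, in line with the fixed-space bound of Mourtada et al. (2021).

### 4.3. On Sharpening the Bounds

Theorems 1 and 2 leave a factor of $e^{O(\sqrt{\log\log n})}$ in the critical dictionary size. The proof of Theorem 3 uses compactness, so it gives no explicit values of $s_0$ or $r_0$. We expect $\kappa$ to be the exact constant in the limit $s\to\infty$, which would place the transition at $\theta=1/\kappa\approx0.497$. We have proved only the divergent side of that transition.
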